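\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Understanding the Curse of Dimensionality in GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Generative Adversarial Network (GAN) represents a distribution on $\RR^d$ as the image of Gaussian noise under a generator. For general Lipschitz generators, the known guarantees in Wasserstein distance need a number of samples exponential in the dimension. Two remedies have been proposed: constraining the discriminator, and entropic regularization. We show that the first one removes the curse of dimensionality and the second one, in general, does not. Distributions produced by 1-Lipschitz generators can be learned to Wasserstein error $\eps\sqrt d$ from $d^{O(1/\eps^2)}$ samples, and no method can improve the order of the exponent. The upper bound is attained by a GAN with one universal set of discriminators. It does not depend on the size of the generator or on the latent dimension, and for the 1-Wasserstein distance it needs only an average bound on the Jacobian. The key step shows that a random sphere of dimension polynomial in $d$ can replace the latent space of an arbitrary generator. In contrast, we construct a set of Lipschitz generators on which entropic and Sinkhorn GANs need $e^{\Omega(d)}$ samples to learn a standard Gaussian, for every value of the regularization parameter.
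\end{abstract}

\section{Introduction}

A Generative Adversarial Network (GAN) learns a distribution on $\RR^d$ by searching for a map $G$, the generator, that turns a standard Gaussian vector $X\in\RR^r$ into something close to the data \citep{goodfellow}. In a Wasserstein GAN, closeness is measured by optimal transport \citep{arjovsky}. This choice comes with a curse of dimensionality. Even for a linear generator and Gaussian data, minimizing the Wasserstein distance to the empirical distribution needs exponentially many samples \citep{feizi,zhu}. \citet{feizi} removed the curse in that setting by allowing only quadratic discriminators, and asked how discriminators should be designed for richer generators.

\citet{reshetova} studied a remedy that needs no such design: leave the discriminator unconstrained, and use the entropic Wasserstein distance or the Sinkhorn divergence as the loss. For any star-shaped set of Lipschitz generators, they bounded the excess loss with $n$ samples by
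\begin{equation}\label{eq:source}
K_d\,\lambda\, n^{-1/2}\bigl(1+(2\tau^2/\lambda)^{\lceil 5d/4\rceil+3}\bigr),
\end{equation}
where $\lambda$ is the regularization parameter, $\tau$ is a sub-Gaussian parameter and $K_d$ depends on the dimension. This rate is parametric in $n$, but it leaves the role of $d$ open. The factor in front of $n^{-1/2}$ can be exponential in $d$, and the error is measured in the regularized loss.

Other results do not settle the question either. The dimension in bounds like \eqref{eq:source} can be lowered to a latent or intrinsic dimension \citep{luise,stromme,groppe}, or traded for a factor exponential in the ratio of the cost to $\lambda$ \citep{rigollet}. For the Wasserstein error itself, general Lipschitz generators can be learned at the rate $n^{-1/r}$ \citep{schreuder}, and higher smoothness improves the exponent by a fixed factor \citep{tang,stephanovitch}. When $r$ and $d$ are both large, these rates become informative only at exponential sample sizes. Polynomial bounds are known for parametric families, such as invertible networks with polynomially many weights \citep{bai}.

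In this paper we determine the sample complexity in high dimension. A 1-Lipschitz generator has total variance at most $d$, so error $O(\sqrt d)$ is trivial, and error $\eps\sqrt d$ means accuracy $\eps$ per coordinate. We show that $d^{\Theta(1/\eps^2)}$ samples are necessary and sufficient for this accuracy. Equivalently, the minimax Wasserstein error has order
\[
\sqrt{\frac{d\,\ln d}{\ln n}}\qquad\text{for } d^{C}\le n\le e^{d^{0.9}}.
\]
The upper bound is attained by a GAN whose discriminators depend only on $d$ and $\eps$. It holds for generators of any depth, width and latent dimension, and it tolerates a misspecified target. For the 1-Wasserstein distance, the Lipschitz condition can be weakened to $\EE\|\nabla G(X)\|_F^2\le d$. We then show that entropic regularization cannot replace the constraint on the discriminator. On a suitable star-shaped set of Lipschitz generators, the entropic and Sinkhorn GANs have error of order $\sqrt d$ for all $\lambda$ and all $n\le e^{cd}$. The two remedies are therefore exponentially separated.

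The closest earlier result is due to \citet{bizeulklartag}, who found the squared error $\ln d/\ln n$ for regression of a real Lipschitz function of $d$ observed Gaussian variables; see \citet{bizeul} for strongly log-concave designs. Like them, we truncate a Hermite expansion. In a GAN, however, the inputs are hidden and their number is unbounded, so truncation alone leaves arbitrarily many parameters. We remove the latent dimension with a random substitution that \citet{ghazi} used to preserve correlations between low-degree polynomials. We prove that it preserves the whole output distribution of any generator, using hypercontractivity in the spirit of the sampling theorem of \citet{klartagregev}. Our discriminators follow the minimum distance method of \citet{yatracos}, and they have the property called restricted approximability by \citet{bai}. Our negative result is related to that of \citet{chen}, who fool computationally bounded discriminators under a cryptographic assumption. Here the discriminator is unconstrained and no such assumption is made.

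\section{Preliminaries}

In this section we define the learning problems and collect the Gaussian facts that we need. Throughout, $d\geq2$, $\gamma_r=\cN(0,I_r)$ and $X\sim\gamma_r$. The law of $Z$ is $P_Z$, and $Pf=\int f\,dP$. We write $\|\cdot\|$ for the Euclidean norm and $\|f\|_p$ for the $L^p$ norm under the standard Gaussian measure. The letters $C,c$ denote positive universal constants that may change from line to line.

\subsection{Wasserstein GANs}

For $p\in\{1,2\}$, let $W_p^p(P,Q)=\inf_\pi\EE_\pi\|Z-Y\|^p$, where $\pi$ ranges over the couplings of $P$ and $Q$. By Kantorovich--Rubinstein duality, $W_1(P,Q)$ is the maximum of $Pf-Qf$ over 1-Lipschitz $f$. A set $\cD$ of 1-Lipschitz functions, called discriminators, gives the weaker distance
\[
W_\cD(P,Q)=\sup_{f\in\cD}|Pf-Qf|.
\]
Let $Q_Y^n$ be the empirical distribution of independent samples $y_1,\dots,y_n$ from a target $P_Y$. The GAN with generators $\cG$ and discriminators $\cD$ solves
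\begin{equation}\label{eq:DGAN}
\min_{G\in\cG}W_\cD(P_{G(X)},Q_Y^n).
\end{equation}

Let $\cJ_d$ be the set of all locally Lipschitz maps $G:\RR^r\to\RR^d$, \emph{for all} $r\geq1$, such that
\[
\EE\|\nabla G(X)\|_F^2\le d\qquad\text{and}\qquad\|\EE G(X)\|\le d .
\]
The second condition only fixes the origin roughly. Let $\cL_d$ be the set of all 1-Lipschitz maps $G:\RR^r\to\RR^d$, again for all $r$, with $\|\EE G(X)\|\le d$. A Jacobian has at most $d$ nonzero singular values, so $\cL_d\subset\cJ_d$. Other Lipschitz constants are covered by rescaling.

The set $\cL_d$ generates every centered 1-strongly log-concave distribution \citep{caffarelli}, and also many singular ones. The set $\cJ_d$ is much larger. For example, it contains $x\mapsto\tanh(x_1)(1,\dots,1)$, whose Lipschitz constant is $\sqrt d$.

\subsection{Entropic Wasserstein GANs}

For $\lambda\geq0$, the entropic Wasserstein distance \citep{cuturi} and the Sinkhorn divergence \citep{genevay} are
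\begin{align*}
W_{2,\lambda}^2(P,Q)&=\inf_\pi\ \EE_\pi\|Z-Y\|^2+\lambda I_\pi(Z;Y),\\
S_\lambda(P,Q)&=W_{2,\lambda}^2(P,Q)-\tfrac12W_{2,\lambda}^2(P,P)-\tfrac12W_{2,\lambda}^2(Q,Q),
\end{align*}
where $I_\pi$ is mutual information. The entropic W2GAN and the Sinkhorn W2GAN solve
\begin{equation}\label{eq:EGAN}
\min_{G\in\cG}W_{2,\lambda}^2(P_{G(X)},Q_Y^n)\qquad\text{and}\qquad\min_{G\in\cG}S_\lambda(P_{G(X)},Q_Y^n).
\end{equation}
At $\lambda=0$ both are the unregularized W2GAN. The set $\cG$ is star-shaped if $tG\in\cG$ whenever $G\in\cG$ and $t\in[0,1]$.

\subsection{Gaussian Analysis}

Every real or vector valued $f\in L^2(\gamma_r)$ has an orthogonal Hermite expansion $f=\sum_{j\geq0}f_j$, where $f_j$ is a polynomial of degree $j$ or zero, and $f_0=\EE f(X)$. Parts (a) and (b) below are standard \citep{bogachev}. Part (c) is the hypercontractive inequality of \citet{nelson}, and (d) is the transport inequality of \citet{talagrand}.

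\begin{proposition}\label{prop:gauss}
The following hold in every dimension $r$.
\begin{enumerate}
\item[(a)] If $X,X'\sim\gamma_r$ are jointly Gaussian with $\EE XX'^T=\rho I_r$, then $\EE[f(X)\cdot f(X')]=\sum_j\rho^j\|f_j\|_2^2$.
\item[(b)] If $f$ is locally Lipschitz and $\EE\|\nabla f(X)\|_F^2<\infty$, then $f\in L^2(\gamma_r)$ and $\EE\|\nabla f(X)\|_F^2=\sum_jj\|f_j\|_2^2$.
\item[(c)] For real $f$ and $\rho\in[0,1]$, $\sum_j\rho^j\|f_j\|_2^2\le\|f\|_{1+\rho}^2$.
\item[(d)] $W_2^2(P,\gamma_r)\le2\KL(P\|\gamma_r)$. In particular, the mean of $P$ has squared norm at most $2\KL(P\|\gamma_r)$.
\end{enumerate}
\end{proposition}

By (b), every $G\in\cJ_d$ satisfies $\EE\|G(X)-\EE G(X)\|^2\le d$. We also use the Donsker--Varadhan inequality, which states that for a coupling $\pi$ of $P$ and $Q$,
\begin{equation}\label{eq:DV}
\EE_\pi g\le I_\pi+\ln\EE_{P\times Q}\,e^g.
\end{equation}
Finally, a subset of a ball of radius $R$ in a normed space of dimension $N$ contains an $\eps$-net of size at most $(1+2R/\eps)^N$.

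\section{Complexity of the Set of Generated Distributions}

In this section we show that $\cJ_d$ produces few essentially different distributions, although its members have arbitrarily many inputs. The first theorem reduces the number of inputs, and it requires no smoothness.

\begin{theorem}\label{thm:latent}
Let $H:\RR^r\to\RR^d$ be Borel with $v^2=\EE\|H(X)-\EE H(X)\|^2<\infty$, and let $m\geq2$. Let $M\in\RR^{r\times m}$ have independent standard Gaussian entries, and let $U$ be independent of $M$ and uniform on the unit sphere $S^{m-1}$. If $P^M$ denotes the conditional law of $H(MU)$ given $M$, then
\[
\EE\,W_1(P^M,P_{H(X)})\le C\,v\,\frac{d\ln m}{\sqrt m}.
\]
\end{theorem}

The bound does not involve $r$. Note that for $r\gg m$ the conditional law of $MU$ is itself far from $\gamma_r$. The two become close only after a map into $\RR^d$ is applied. The substitution is linear, so it does not raise the degree of a polynomial, and this gives the following covering bound.

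\begin{theorem}\label{thm:net}
For every integer $1\le k\le d$ there is a set $\cR$ of compactly supported distributions on $\RR^d$ with $\ln|\cR|\le d^{Ck}$ such that
\[
\min_{R\in\cR}W_1(P_{G(X)},R)\le3\sqrt{d/k}\qquad\text{for all }G\in\cJ_d .
\]
\end{theorem}

\subsection{Proofs of Theorems \ref{thm:latent} and \ref{thm:net}}

A fine partition of the output space has exponentially many cells. We therefore need the random sphere to measure exponentially small sets with small relative error.

\begin{lemma}\label{lem:sample}
Let $B\subset\RR^r$ be Borel with $p=\gamma_r(B)>0$, and let $w=\Pr(MU\in B\mid M)$. Then
\[
\EE|w-p|\le\frac{C}{\sqrt m}\,p\ln\frac ep .
\]
\end{lemma}

\begin{proof}
For every unit vector $u$ we have $Mu\sim\gamma_r$, so $\EE w=p$. Put $h=\ln(e/p)\geq1$. Since $\EE|w-p|\le2p$, we may assume $h\le\sqrt m$.

Let $f$ be the indicator of $B$, let $U'$ be an independent copy of $U$, and put $\rho=U\cdot U'$. Given $U$ and $U'$, the vectors $MU$ and $MU'$ are jointly Gaussian with cross-covariance $\rho I_r$. Proposition~\ref{prop:gauss}(a) gives $\EE w^2=\EE\sum_j\rho^j\|f_j\|_2^2$. The term $j=0$ equals $p^2$ and the term $j=1$ has mean zero, so
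\[
\Var w\le\EE\sum_{j\geq2}|\rho|^j\|f_j\|_2^2 .
\]
Let $t=\max\{|\rho|,1/h\}\le1$. By Proposition~\ref{prop:gauss}(c) and the inequality $2/(1+t)\geq2-2t$,
\[
\sum_{j\geq2}|\rho|^j\|f_j\|_2^2\le\frac{\rho^2}{t^2}\sum_jt^j\|f_j\|_2^2
\le\rho^2h^2p^{2/(1+t)}\le\rho^2h^2p^2e^{2th}\le\rho^2h^2p^2e^{2+2\sqrt m|\rho|}.
\]
The even moments of $\rho$ satisfy
\begin{equation}\label{eq:sphere}
\EE\rho^{2j}=\frac{(2j-1)!!}{m(m+2)\cdots(m+2j-2)}\le\frac{(2j-1)!!}{m^j}.
\end{equation}
Thus the even moments of $\sqrt m\rho$ are at most those of a standard Gaussian, and $\EE[m\rho^2e^{2\sqrt m|\rho|}]\le C$. It follows that $\Var w\le Cp^2h^2/m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:latent}]
The case $v=0$ is trivial, so by translating and scaling we may assume $\EE H(X)=0$ and $v=1$. Choose an $m^{-1/2}$-net $z_1,\dots,z_N$ of the ball of radius $\sqrt m$ that includes $0$ and has $N\le(3m)^d$. Let $q(z)$ be a nearest net point if $\|z\|\le\sqrt m$, and $q(z)=0$ otherwise. Then $\|q(z)\|\le2\|z\|$ and
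\[
\EE\|H(X)-q(H(X))\|\le m^{-1/2}+\EE\bigl[\|H(X)\|\mathbf 1_{\|H(X)\|>\sqrt m}\bigr]\le2m^{-1/2}.
\]
The same bound holds for $H(MU)$, because $MU$ has unconditional law $\gamma_r$.

Let $p_i=\Pr(q(H(X))=z_i)$ and $w_i=\Pr(q(H(MU))=z_i\mid M)$. If $p_i=0$ then $w_i=0$ almost surely, and we discard these indices. Testing against 1-Lipschitz functions that vanish at $0$ shows that the two quantized laws are within $W_1$ distance $\sum_i\|z_i\||w_i-p_i|$. By Lemma~\ref{lem:sample} and the Cauchy--Schwarz inequality,
\[
\EE\,W_1(P^M,P_{H(X)})\le\frac4{\sqrt m}+\frac C{\sqrt m}\Bigl(\sum_ip_i\|z_i\|^2\Bigr)^{1/2}\Bigl(\sum_ip_i\ln^2\frac e{p_i}\Bigr)^{1/2}.
\]
The first sum is at most $4$. In the second, the indices with $p_i\geq N^{-2}$ contribute at most $(1+2\ln N)^2$, and each other index contributes at most $C\sqrt{p_i}\le C/N$. Since $\ln N\le d\ln(3m)$, the theorem follows.
\end{proof}

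\begin{proof}[Proof of Theorem \ref{thm:net}]
Let $G\in\cJ_d$, and let $H=\sum_{j\le k}G_j$ be its Hermite truncation. By Proposition~\ref{prop:gauss}(b),
\[
\|G-H\|_2^2\le d/k,\qquad \|H-\EE H(X)\|_2^2\le d,\qquad\|H\|_2^2\le2d^2 .
\]
Take $m=d^{C_0}$, where $C_0$ is a universal integer so large that the bound in Theorem~\ref{thm:latent} is at most $1/3$ for $v\le\sqrt d$. Two applications of Markov's inequality give a fixed matrix $M$ with
\[
W_1(P_{H(MU)},P_{H(X)})\le1\qquad\text{and}\qquad\EE\|H(MU)\|^2\le6d^2 .
\]
Let $V$ be the space of maps $S^{m-1}\to\RR^d$ given by polynomials of degree at most $k$, with the norm of $L^2(P_U)$. It does not depend on $G$ or $r$, and its dimension is at most $d(m+1)^k$. The map $u\mapsto H(Mu)$ lies in the ball of radius $3d$ of $V$. Fix a 1-net of this ball of size at most $(7d)^{d(m+1)^k}$, and let $\cR$ consist of the laws of $F(U)$ for $F$ in the net. Then $\ln|\cR|\le d^{Ck}$, and $P_{G(X)}$ is within $\sqrt{d/k}+2\le3\sqrt{d/k}$ of a member of $\cR$.
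\end{proof}

\section{Generalization Error With a Constrained Discriminator}

In this section we prove our main result. A single set of discriminators works for every set of generators in $\cJ_d$ and for every target.

\begin{theorem}\label{thm:upper}
For every integer $1\le k\le d$ there is a finite set $\cD$ of 1-Lipschitz functions on $\RR^d$ with the following property. Let $\cG\subseteq\cJ_d$, let $P_Y$ be any distribution with a finite first moment, and let $n\geq d^{Ck}$. If $G_n\in\cG$ is a measurable choice that solves \eqref{eq:DGAN} up to an additive error of $1$, then
\[
\EE\,W_1(P_{G_n(X)},P_Y)\le3\inf_{G\in\cG}W_1(P_{G(X)},P_Y)+15\sqrt{d/k}.
\]
If $\cG\subseteq\cL_d$ and $P_Y$ has a finite second moment, then also
\[
\EE\,W_2(P_{G_n(X)},P_Y)\le3\inf_{G\in\cG}W_2(P_{G(X)},P_Y)+16\sqrt{d/k}+3\sqrt{\ln(1+d)}.
\]
\end{theorem}

One objection of \citet{reshetova} to quadratic discriminators is that, for non-Gaussian data, they can select a generator far from the Wasserstein optimum. Theorem~\ref{thm:upper} shows that a suitable constraint loses at most a factor of $3$, apart from the statistical error, whatever the data are. The next theorem shows that no estimator, GAN or otherwise, has a statistical error of smaller order.

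\begin{theorem}\label{thm:lower}
Let $k$ be an integer with $1\le k\le cd$, and let $n\le(d/k)^k$. For every estimator $\hat P$ based on $n$ samples there is $G\in\cL_d$, with latent dimension at most $d$, such that for $P_Y=P_{G(X)}$,
\[
\EE\,W_1(\hat P,P_Y)\geq c\sqrt{d/k}.
\]
\end{theorem}

\begin{corollary}\label{cor:rate}
For $d\geq C$ and $d^C\le n\le e^{d^{0.9}}$, with samples drawn from $P_{G(X)}$,
\[
\inf_{\hat P}\sup_{G\in\cJ_d}\EE\,W_1(\hat P,P_{G(X)})\ \asymp\ \inf_{\hat P}\sup_{G\in\cL_d}\EE\,W_2(\hat P,P_{G(X)})\ \asymp\ \sqrt{\frac{d\ln d}{\ln n}},
\]
where $\asymp$ denotes equality up to universal constant factors. Both rates are attained by the GAN \eqref{eq:DGAN}.
\end{corollary}

To obtain the corollary, take $k=\lfloor\ln n/(C\ln d)\rfloor$ in Theorem~\ref{thm:upper}, and note that $\ln(1+d)\le Cd/k$ in this range. In Theorem~\ref{thm:lower} take $k=\lceil20\ln n/\ln d\rceil$. Then $k\le d^{0.95}$, so $(d/k)^k\geq d^{k/20}\geq n$.

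\subsection{Proofs}

We begin with the upper bound. To pass from $W_1$ to $W_2$ we use a conditioning argument in the style of \citet{marton}.

\begin{lemma}\label{lem:W2}
If $P$ and $P'$ are generated by members of $\cL_d$, then $W_2(P,P')\le W_1(P,P')+1+3\sqrt{\ln(1+d)}$.
\end{lemma}

\begin{proof}
Write $a=W_1(P,P')$. The means of $P$ and $P'$ differ by at most $a$. If $a>d$, the independent coupling therefore gives $W_2^2(P,P')\le a^2+2d\le(a+1)^2$.

If $a\le d$, take a coupling $(Z,Z')$ that is optimal for $W_1$. By Markov's inequality, the event $\|Z-Z'\|\le a+1$ has probability at least $1/(1+d)$. Conditioning on it gives marginals $\tilde P,\tilde P'$ with $W_2(\tilde P,\tilde P')\le a+1$, and the density $g=d\tilde P/dP$ is at most $1+d$. If $P=P_{G(X)}$, then $\tilde P$ is the image under $G$ of $(g\circ G)\gamma_r$. Since $G$ is 1-Lipschitz, Proposition~\ref{prop:gauss}(d) gives $W_2(\tilde P,P)\le\sqrt{2\ln(1+d)}$. The same holds for $P'$, and the triangle inequality completes the proof.
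\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\cR$ be given by Theorem~\ref{thm:net}. For each pair $R,R'\in\cR$, put into $\cD$ a 1-Lipschitz $f$ with $Rf-R'f=W_1(R,R')$. Let $P,P'$ be generated by members of $\cJ_d$, and let $R,R'$ be their nearest elements in $\cR$. For the corresponding $f$,
\begin{equation}\label{eq:restricted}
W_1(P,P')\le Rf-R'f+6\sqrt{d/k}\le W_\cD(P,P')+12\sqrt{d/k}.
\end{equation}

Fix $G\in\cG$, and write $P=P_{G(X)}$ and $\mu=\EE G(X)$. Let the pairs $(z_i,y_i)$ be independent draws from a $W_1$-optimal coupling of $P$ and $P_Y$, and let $P^n$ be the empirical distribution of the $z_i$. Then $\EE\,W_\cD(P^n,Q_Y^n)\le W_1(P,P_Y)$. Let $e_i$ be independent random signs. We use symmetrization, then the sub-Gaussian maximal inequality conditionally on the $z_i$, together with $|f(z_i)-f(\mu)|\le\|z_i-\mu\|$:
\begin{align*}
\EE\,W_\cD(P,P^n)&\le\frac2n\,\EE\max_{f\in\cD}\Bigl|\sum_ie_i\bigl(f(z_i)-f(\mu)\bigr)\Bigr|\\
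&\le\frac2n\sqrt{2\ln(2|\cD|)}\ \EE\Bigl(\sum_i\|z_i-\mu\|^2\Bigr)^{1/2}\le\sqrt{\frac{8d\ln(2|\cD|)}n}.
\end{align*}
Since $|\cD|\le|\cR|^2$, this is at most $1$ for $n\geq d^{Ck}$. By the choice of $G_n$ we have $W_\cD(P_{G_n(X)},P)\le2W_\cD(P,Q_Y^n)+1$. Combining these bounds with \eqref{eq:restricted} gives
\[
\EE\,W_1(P_{G_n(X)},P)\le2W_1(P,P_Y)+3+12\sqrt{d/k}.
\]
The first claim follows from the triangle inequality and $k\le d$. For the second, apply Lemma~\ref{lem:W2} to $P_{G_n(X)}$ and $P$, and use $W_1\le W_2$.
\end{proof}

For the lower bound we hide a random polynomial of high degree in the generator. The next lemma shows that, seen from a fixed point, its slopes are bounded independently of the degree. We use Dudley's inequality \citep[Theorem 8.1.3]{vershynin}: for a standard Gaussian vector $g$ and a bounded set $T$ with Euclidean covering numbers $N(T,\eps)$, one has $\EE\sup_{z\in T}g\cdot z\le C\int_0^\infty\sqrt{\ln N(T,\eps)}\,d\eps$.

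\begin{lemma}\label{lem:slope}
Let $m,\ell\geq2$, let $\Gamma\in\RR^{m\times m^\ell}$ have independent standard Gaussian entries, and set $\xi(u)=\ell^{-1/2}\Gamma u^{\otimes\ell}$ for $u\in S^{m-1}$. For every $u\in S^{m-1}$,
\[
\Lambda(u):=\sup_{v\in S^{m-1},\,v\ne u}\frac{\|\xi(v)-\xi(u)\|}{\|v-u\|}\qquad\text{satisfies}\qquad\EE\Lambda(u)\le C\sqrt m .
\]
\end{lemma}

\begin{proof}
We have $1-t^\ell\le\ell(1-t)$ on $[-1,1]$, so $v\mapsto\ell^{-1/2}v^{\otimes\ell}$ is 1-Lipschitz on the sphere. Hence
\[
\zeta(v)=\frac{v^{\otimes\ell}-u^{\otimes\ell}}{\sqrt\ell\,\|v-u\|}\qquad\text{satisfies}\qquad\|\zeta(v)\|\le1,\quad\|\zeta(v)-\zeta(v')\|\le\frac{2\|v-v'\|}{\|v-u\|}.
\]
Fix $\eps\in(0,1)$. We cover the range of $\zeta$ in three parts, according to the size of $a=\sqrt\ell\|v-u\|$.

If $a\geq2/\eps$, then $\|\zeta(v)\|\le\eps$.

The points $v$ with $\eps\le a\le2/\eps$ have an $\eps^2/(2\sqrt\ell)$-net of size at most $(9/\eps^3)^m$. Its image under $\zeta$ is an $\eps$-net for this part of the range.

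If $a\le\eps$, write $v=u\cos\phi+e\sin\phi$ with a unit vector $e\perp u$. Split $v^{\otimes\ell}$ into orthogonal components according to the number of factors $e$. Their squared norms are the binomial probabilities with parameters $\ell$ and $\sin^2\phi\le\|v-u\|^2$. The component with no factor $e$ differs from $u^{\otimes\ell}$ by $1-\cos^\ell\phi\le a^2/2$. The components with two or more have total squared norm at most $\binom\ell2\sin^4\phi\le a^4/2$. The component with exactly one lies in a subspace of dimension $m-1$ that depends only on $u$. So $\zeta(v)$ is within distance $a\le\eps$ of the unit ball of this subspace.

It follows that the set $T=\{z\otimes\zeta(v):z,v\in S^{m-1},\,v\ne u\}$, which lies in the unit ball, has $N(T,\eps)\le(C/\eps)^{4m}$. Since $\Lambda(u)$ is the supremum over $T$ of the inner product with $\Gamma$, Dudley's inequality gives the result.
\end{proof}

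\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $m=\lfloor d/2\rfloor$ and $\ell=8k$. Since $d/k\geq1/c$ is large, we have $m/\ell\geq\sqrt{d/k}\geq8$, and so
\begin{equation}\label{eq:nsmall}
(m/\ell)^{\ell/2-1}\geq(d/k)^{k+1/2}\geq8n .
\end{equation}
Let $\xi$ be as in Lemma~\ref{lem:slope}, extended to $\RR^m\setminus\{0\}$ by $\xi(x)=\xi(x/\|x\|)$. For each $x$ we have $\xi(x)\sim\cN(0,I_m/\ell)$, so $\EE\|\xi\|_2^2=m/\ell$.

\emph{Step 1: a Lipschitz version of $\xi$.} For a constant $K\geq1$, let $\Omega$ be the random set of $x\in\RR^m$ such that
\[
\|x\|\geq\sqrt m/2,\qquad\Lambda(x/\|x\|)\le K\sqrt m,\qquad\|\xi(x)\|\le2\sqrt{m/\ell}.
\]
On $\Omega$, the map $x\mapsto x/\|x\|$ is $2/\sqrt m$-Lipschitz, so $\xi$ is $2K$-Lipschitz. By Kirszbraun's theorem, followed by projection onto a ball, $\xi|_\Omega$ extends to a $2K$-Lipschitz map $\RR^m\to\RR^m$ with norm at most $2\sqrt{m/\ell}$ everywhere. Let $\cF$ be a fixed countable $L^2(\gamma_m)$-dense subset of all maps with these two properties. For $X\sim\gamma_m$ independent of $\Gamma$, the Cauchy--Schwarz inequality gives
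\[
\EE\inf_{F\in\cF}\|F-\xi\|_2^2\le\EE\Bigl[\bigl(\|\xi(X)\|+2\sqrt{m/\ell}\bigr)^2\mathbf 1_{X\notin\Omega}\Bigr]\le\frac{Cm}\ell\Pr(X\notin\Omega)^{1/2}.
\]
By Lemma~\ref{lem:slope} and chi-square tail bounds, $\Pr(X\notin\Omega)\le C/K+2e^{-cm}$. Fix $K$ to be a large universal constant, and recall that $m$ is large. Taking the first nearly optimal element in an enumeration of $\cF$, we obtain a measurable function $F\in\cF$ of $\Gamma$ with
\begin{equation}\label{eq:round}
\EE\|F-\xi\|_2^2\le\frac m{100\ell}.
\end{equation}

\emph{Step 2: the targets.} For $F\in\cF$, let $R_F$ be the law of $(X,F(X)+X'/\sqrt m)$, where $X,X'\sim\gamma_m$ are independent. Append a zero coordinate if $d$ is odd. After division by $2K+2$, the generator of $R_F$ belongs to $\cL_d$. This rescaling changes errors by a constant factor, so it suffices to bound the average error for the random target $R_F$ of Step 1.

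Let $F,F'\in\cF$, and couple $(X,Z)\sim R_F$ with $(\tilde X,\tilde Z)\sim R_{F'}$. Then
\[
\|F(X)-F'(X)\|\le\|F(X)-Z\|+\|Z-\tilde Z\|+\|\tilde Z-F'(\tilde X)\|+2K\|\tilde X-X\|.
\]
Taking expectations gives $\|F-F'\|_1\le(2K+1)W_1(R_F,R_{F'})+2$. Given $\hat P$, let $\hat F$ be the first element of $\cF$ that minimizes $W_1(R_{\hat F},\hat P)$ up to an error of $1$. Then
\begin{equation}\label{eq:reduce}
\|\hat F-F\|_1\le(2K+1)\bigl(2W_1(\hat P,R_F)+1\bigr)+2 .
\end{equation}

\emph{Step 3: the information bound.} Let $R_0$ be the law of $(X,X'/\sqrt m)$. Since $\KL(R_F\|R_0)=m\|F\|_2^2/2\le2m^2/\ell$, the data processing inequality gives $I(\Gamma;\hat F)\le2nm^2/\ell$.

Fix $f\in\cF$. The $L^2(\gamma_m)$ inner product $\langle f,\xi\rangle$ is a centered Gaussian variable. Let $\rho$ be the cosine of the angle between $X$ and $X'$, which is independent of each of them separately. Since $\ell$ is even, \eqref{eq:sphere} gives
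\[
\Var\langle f,\xi\rangle=\frac1\ell\,\EE\bigl[f(X)\cdot f(X')\rho^\ell\bigr]\le\frac{\EE\rho^\ell}\ell\,\|f\|_2^2\le\beta\|f\|_2^2,\qquad\beta:=\frac1\ell\Bigl(\frac\ell m\Bigr)^{\ell/2}.
\]
Hence $\EE\exp\bigl((\langle f,\xi\rangle-\|f\|_2^2/2)/\beta\bigr)\le1$ for every fixed $f$. By \eqref{eq:DV} and \eqref{eq:nsmall},
\[
\EE\|\hat F-\xi\|_2^2=\frac m\ell-2\,\EE\Bigl[\langle\hat F,\xi\rangle-\tfrac12\|\hat F\|_2^2\Bigr]\geq\frac m\ell-2\beta I(\Gamma;\hat F)\geq\frac m{2\ell}.
\]
Together with \eqref{eq:round}, this gives $\EE\|\hat F-F\|_2^2\geq m/(4\ell)$. The norm of $\hat F-F$ is at most $4\sqrt{m/\ell}$ everywhere, so $\EE\|\hat F-F\|_1\geq\sqrt{m/\ell}/16$. Since $d/k$ is large, \eqref{eq:reduce} now yields $\EE\,W_1(\hat P,R_F)\geq c\sqrt{d/k}$.
\end{proof}

\section{Generalization Error With Entropic Regularization}

In this section we show that Theorem~\ref{thm:upper} has no counterpart for the regularized problems \eqref{eq:EGAN}. This is so even if the target is Gaussian, the model is well specified, and $\lambda$ is chosen after seeing the data.

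\begin{theorem}\label{thm:neg}
There is a universal constant $L$ such that, for $d\geq C$, there is a star-shaped set $\cG\subset\{LG:G\in\cL_d\}$ of generators with a common latent dimension $r\le2d$ and the following properties. Some member of $\cG$ generates $P_Y=\cN(0,I_d)$ exactly. If $n\le e^{cd}$, then with probability at least $1-e^{-cd}$, for all $\lambda\geq0$ simultaneously, every solution $G_n$ of the entropic W2GAN or of the Sinkhorn W2GAN satisfies
\[
W_1(P_{G_n(X)},P_Y)\geq c\sqrt d .
\]
\end{theorem}

For the same generators and target, Theorem~\ref{thm:upper} gives error $\eps\sqrt d$ from $d^{O(1/\eps^2)}$ samples. Theorem~\ref{thm:neg} is consistent with \eqref{eq:source}, which concerns the regularized loss and has a constant depending on $d$.

There are two causes of failure. A coupling with $n$ points carries at most $\ln n$ nats, which makes the generator shrink. This defeats the entropic W2GAN for every $\lambda$, and the Sinkhorn W2GAN for bounded $\lambda$. For larger $\lambda$, a generator that is concentrated near a set of dimension $d/2$ can match the Sinkhorn loss of the Gaussian up to $e^{-cd}$. Fitting the sample mean with a bias term is then enough to make it win.

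\subsection{Proof of Theorem \ref{thm:neg}}

The construction uses the sparse expanding matrices familiar from error-correcting codes \citep{sipser} and small-bias generators \citep{mossel}. We include the standard existence proof. Put $r_0=\lceil d/2\rceil$.

\begin{proposition}\label{prop:exp}
There is a universal $\alpha\in(0,1)$ such that, for $d\geq C$, some $A_0\in\{0,1\}^{d\times r_0}$ has at most $10$ ones in each row and column and satisfies the following. For every nonempty set of at most $\alpha d$ rows, some column has exactly one nonzero entry in these rows.
\end{proposition}

\begin{proof}
We may take $d$ even, deleting a row afterwards if necessary. Give each row $5$ half-edges and each column $10$, match them uniformly at random, and let $A_0$ record adjacency. The probability that some $j$ rows send all their edges into $3j$ columns is at most $\binom dj\binom{d/2}{3j}(6j/d)^{5j}\le(Cj/d)^j$. For small $\alpha$, the sum over $1\le j\le\alpha d$ is less than $1$. If $5j$ edges meet more than $3j$ columns, then some column receives exactly one of them.
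\end{proof}

Let $T(z)=\dist(z,2\ZZ)$, which maps the uniform distribution on $\RR/2\ZZ$ to the uniform distribution on $[0,1]$. Fix $\sigma\in(0,1)$ with $25\sigma(11/\sigma)^{2/3}\le1/2$. Let $\Phi$ be the standard normal distribution function, and let
\[
\Psi(z)=\Phi^{-1}\Bigl(\int_0^1\Phi\Bigl(\frac{z-u}\sigma\Bigr)du\Bigr).
\]
If $V$ is uniform on $[0,1]$ and $N\sim\gamma_1$ is independent of $V$, then $\Psi(V+\sigma N)\sim\gamma_1$. The function $\Psi$ is a smooth bijection of $\RR$ with $0<\Psi'\le1/\sigma$. The upper bound is Jensen's inequality for the concave function $\Phi'\circ\Phi^{-1}$.

Scalar functions will act on vectors coordinatewise. Let $A$ be any matrix obtained from $A_0$ by changing signs of entries, and let $s\in[0,2]^d$. For $x=(x',x'')\in\RR^{r_0}\times\RR^d$, define
\[
G_{A,s}(x)=\Psi\bigl(T(2A\Phi(x')+s)+\sigma x''\bigr),\qquad G_t(x)=tx''.
\]
The operator norm of $A$ is at most $10$, so $G_{A,s}$ is $L$-Lipschitz with $L=11/\sigma$. Write $P_{A,s}$ for the law of $G_{A,s}(X)$. Every row of $A$ is nonzero, so every coordinate of $P_{A,s}$ is standard Gaussian. In particular, $P_{A,s}$ is centered and has second moment $d$. Our set of generators is
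\[
\cG=\{G_t:t\in[0,1]\}\ \cup\ \{tG_{A,s}+b:\ t\in[0,1],\ \|b\|\le2\sqrt d,\ A\text{ and }s\text{ as above}\}.
\]
It is star-shaped, and $G_1$ generates $\gamma_d$. The next two lemmas show that $P_{A,s}$ is always far from $\gamma_d$, but that no fixed test function notices this for typical $(A,s)$.

\begin{lemma}\label{lem:far}
Every $G\in\cG$ other than $G_t$ with $t\in[1/2,1]$ satisfies $W_1(P_{G(X)},\gamma_d)\geq c\sqrt d$.
\end{lemma}

\begin{proof}
The set $\Sigma=\{T(2Au+s):u\in[0,1]^{r_0}\}$ is a 20-Lipschitz image of a cube. Splitting the cube into cubes of side at most $\sigma/10$ covers $\Sigma$ by at most $(11/\sigma)^{r_0}$ balls of radius $\sigma\sqrt d$. A ball of radius $6\sigma\sqrt d$ has volume at most $(25\sigma)^d$, and $r_0\le2d/3$. So the $5\sigma\sqrt d$-neighborhood of $\Sigma$ has volume at most $1/2$. For $V$ uniform on $[0,1]^d$, this gives $\EE\dist(V,\Sigma)\geq\frac52\sigma\sqrt d$.

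Let $\chi$ be $\Psi^{-1}$ clipped to $[0,1]$. It is Lipschitz with a universal constant, and $|\chi(\Psi(u+\sigma z))-u|\le\sigma|z|$ for $u\in[0,1]$. Hence $f(z)=\dist(\chi(z),\Sigma)$ is $C$-Lipschitz, with $P_{A,s}f\le\sigma\sqrt d$ and $\gamma_df\geq\frac32\sigma\sqrt d$. Thus $W_1(P_{A,s},\gamma_d)\geq c_1\sqrt d$ for a universal $c_1>0$.

Now let $G=tG_{A,s}+b$ and $a=W_1(P_{G(X)},\gamma_d)$. By comparing means, comparing expected norms, and using the triangle inequality, we get respectively
\[
a\geq\|b\|,\qquad a\geq(1-t)\sqrt d-1-\|b\|,\qquad a\geq c_1\sqrt d-(1-t)\sqrt d-\|b\|.
\]
Together these give $4a\geq c_1\sqrt d-1$. For $G_t$ with $t<1/2$, comparing expected norms gives distance at least $\sqrt d/2-1$.
\end{proof}

\begin{lemma}\label{lem:hash}
Let the signs in $A$ and the vector $s$ be independent and uniform, and put $\eta=2^{-\alpha d/10}$. Then the average of the measures $P_{A,s}$ is $\gamma_d$, and
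\[
\Var(P_{A,s}f)\le\eta\|f\|_2^2\qquad\text{for all real }f\in L^2(\gamma_d).
\]
\end{lemma}

\begin{proof}
The first claim holds because a uniform shift makes $2A\Phi(X')+s$ uniform on the torus $(\RR/2\ZZ)^d$. On this torus define $g(z)=\EE f(\Psi(T(z)+\sigma X''))$. Its Fourier coefficients satisfy $\sum_{j\in\ZZ^d}|\hat g(j)|^2\le\|f\|_2^2$. As a square integrable function of $s$,
\[
P_{A,s}f=\int_{[0,1]^{r_0}}g(2Au+s)\,du=\sum_{j:\,A^Tj=0}\hat g(j)e^{i\pi j\cdot s}.
\]
Therefore $\Var(P_{A,s}f)=\sum_{j\ne0}|\hat g(j)|^2\Pr(A^Tj=0)$. If $j\ne0$ has at most $\alpha d$ nonzero entries, then $A^Tj\ne0$ by Proposition~\ref{prop:exp}. Otherwise, the rows in the support of $j$ meet at least $\alpha d/10$ columns. The corresponding entries of $A^Tj$ are independent, and each vanishes with probability at most $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
Let $\bar y$ be the sample mean. By chi-square tail bounds, with probability at least $1-(n+1)e^{-d/16}$ the samples are distinct and
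\[
\max_i\|y_i\|\le2\sqrt d,\qquad\|\bar y\|^2\geq\frac d{2n}.
\]
Fix such a sample, any $\lambda\geq0$ and any $t\in[1/2,1]$. By Lemma~\ref{lem:far}, it suffices to show that $G_t$ solves neither problem in \eqref{eq:EGAN}. Write
\[
E(G)=W_{2,\lambda}^2(P_{G(X)},Q_Y^n),\qquad D(G)=W_{2,\lambda}^2(P_{G(X)},P_{G(X)}).
\]
The entropic W2GAN minimizes $E$, and the Sinkhorn W2GAN minimizes $J=E-D/2$. Put $\lambda_0=120/\alpha$.

\emph{Case 1: the entropic W2GAN.} We use an information bound on selection bias, as in \citet{russo}. Any coupling of $X''\sim\gamma_d$ with $\hat Y\sim Q_Y^n$ has mutual information at most $\ln n$. Applying Proposition~\ref{prop:gauss}(d) to the conditional laws gives $\EE\|\EE[X''\mid\hat Y]\|^2\le2\ln n$, so $\EE[X''\cdot\hat Y]\le3\sqrt{d\ln n}$. Since $E(G_0)=\EE\|\hat Y\|^2$,
\begin{equation}\label{eq:shrink}
E(G_t)-E(G_0)\geq t^2d-6\sqrt{d\ln n}.
\end{equation}
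This is positive when $\ln n\le cd$.

\emph{Case 2: the Sinkhorn W2GAN with $\lambda\le\lambda_0$.} Couple two copies of $\gamma_d$ as a Gaussian pair with correlation $\rho=1/(4\lambda_0)$. The mutual information is $-\frac d2\ln(1-\rho^2)\le d\rho^2$, so
\[
\tfrac12D(G_t)\le t^2d(1-\rho)+\tfrac12\lambda_0d\rho^2\le t^2d-\frac d{32\lambda_0}.
\]
Since $D(G_0)=0$, \eqref{eq:shrink} gives $J(G_t)-J(G_0)\geq d/(32\lambda_0)-6\sqrt{d\ln n}$, which is again positive when $\ln n\le cd$.

\emph{Case 3: the Sinkhorn W2GAN with $\lambda>\lambda_0$.} Draw $(A,s)$ as in Lemma~\ref{lem:hash}, and write $P=P_{A,s}$. In the rest of the proof, expectations are over $(A,s)$.

We first bound $E(tG_{A,s})$. Take an optimal coupling for $E(G_t)$, and let $q_i(z)$ be the conditional probability of $y_i$ given that the generated point is $tz$. Then $\gamma_dq_i=1/n$ and $E(G_t)=\gamma_df$, where
\[
f(z)=\sum_iq_i(z)\|tz-y_i\|^2+\lambda\sum_iq_i(z)\ln(nq_i(z))\geq0 .
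\]
Let $\theta=\min\{1,\max_i|nPq_i-1|\}$. Since $\sum_iq_i^2\le1$, Lemma~\ref{lem:hash} gives
\[
\EE\theta\le n\Bigl(\sum_i\Var(Pq_i)\Bigr)^{1/2}\le n\sqrt\eta .
\]
The numbers $1/n-(1-\theta)Pq_i$ are nonnegative and sum to $\theta$. Given $Z\sim P$, draw an index from $q(Z)$ with probability $1-\theta$. Otherwise draw it independently of $Z$, with probabilities proportional to these numbers. The resulting index is uniform, so this couples $tZ$ with $Q_Y^n$. Mutual information is convex in the channel, and it is at most the average divergence from any fixed output law. It is therefore at most $P\bigl[\sum_iq_i\ln(nq_i)\bigr]$. The independent draw costs at most $d+4d$, because $P$ is centered with second moment $d$. Thus $E(tG_{A,s})\le Pf+5d\theta$, and
\begin{equation}\label{eq:cross}
\EE\,E(tG_{A,s})\le E(G_t)+5dn\sqrt\eta .
\end{equation}

We next bound $D(tG_{A,s})$. Define $\rho\in(0,1)$ by $\rho/(1-\rho^2)=2t^2/\lambda$, so that $\rho\le2/\lambda\le1/2$. Let $\kappa$ be the density, with respect to $\gamma_d\times\gamma_d$, of a Gaussian pair with correlation $\rho$. With $h_\nu$ the orthonormal Hermite polynomials, Mehler's formula reads
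\[
\kappa(z,z')=(1-\rho^2)^{-d/2}\exp\Bigl(\frac{2\rho\,z\cdot z'-\rho^2\|z\|^2-\rho^2\|z'\|^2}{2(1-\rho^2)}\Bigr)=\sum_{\nu\in\ZZ_{\geq0}^d}\rho^{|\nu|}h_\nu(z)h_\nu(z').
\]
By the choice of $\rho$, we have $t^2\|z-z'\|^2+\lambda\ln\kappa(z,z')=\phi(z)+\phi(z')$, where $\phi$ is an affine function of $\|z\|^2$. In particular, $P\phi=\gamma_d\phi$. The Gaussian pair shows that $D(G_t)\le2\gamma_d\phi$. Applying \eqref{eq:DV} with $g=\ln\kappa$ to any coupling of $P$ with itself gives
\[
D(tG_{A,s})\geq2P\phi-\lambda\ln\iint\kappa\,dP\,dP\geq D(G_t)-\lambda\sum_{\nu\ne0}\rho^{|\nu|}(Ph_\nu)^2 .
\]
Termwise integration is valid almost surely, since $\EE\sum_\nu\rho^{|\nu|}P(h_\nu^2)=(1-\rho)^{-d}$ is finite. By Lemma~\ref{lem:hash} and the choice of $\lambda_0$,
\begin{equation}\label{eq:self}
D(G_t)-\EE\,D(tG_{A,s})\le\lambda\eta\bigl((1-\rho)^{-d}-1\bigr)\le\lambda\eta\rho d(1-\rho)^{-d-1}\le4d\eta e^{4d/\lambda_0}\le4d\sqrt\eta .
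\end{equation}

By \eqref{eq:cross} and \eqref{eq:self}, some $(A,s)$ satisfies $J(tG_{A,s})\le J(G_t)+7dn\sqrt\eta$. Adding $\bar y$ to a centered generator lowers $E$ by $\|\bar y\|^2$ and leaves $D$ unchanged. Hence
\[
J(tG_{A,s}+\bar y)\le J(G_t)+7dn\sqrt\eta-\frac d{2n}<J(G_t)
\]
whenever $14n^2\sqrt\eta<1$, which holds for $n\le e^{cd}$. Since $tG_{A,s}+\bar y\in\cG$, the proof is complete.
\end{proof}

\section{Conclusion}

At a fixed accuracy per coordinate, a distribution generated from Gaussian noise by a Lipschitz map, or by a map whose Jacobian is bounded on average, can be learned from polynomially many samples. The optimal exponent has order $1/\eps^2$ whatever the latent dimension, and a GAN with constrained discriminators attains it. With entropic regularization and an unconstrained discriminator, exponentially many samples can be necessary.

The results are statistical, and we do not claim that the discriminators in Theorem~\ref{thm:upper} can be evaluated efficiently. The work of \citet{chen} suggests that efficiency requires further assumptions. Theorem~\ref{thm:neg} concerns one set of Lipschitz generators, and the behavior of the exact Sinkhorn minimizer over all of $\cL_d$ remains open.

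\end{document}
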